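# Total Loss in Privacy due to Spatial Dependency in Gaussian Traces of Any Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependency between users shortens the time for which a pseudonym can safely be kept. We show that, for the standard Gaussian model of spatial data, even a new pseudonym at every sample can fail. Users in a bounded region of $\mathbb R^d$ read a Matérn field of smoothness $\nu$, add independent noise of any fixed law, and report anonymously. For a generic population density, the adversary recovers the data points of all users with a uniform error that tends to zero. One sample per pseudonym suffices, except when $1<\nu\le 2d/(d+1)$, where we use $d$ samples. The cause is a rigidity theorem valid for every $\nu>0$, including nowhere differentiable fields: the histogram of the values almost surely determines where each value is taken.

## I. Introduction

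Many Internet of Things services collect readings, such as temperature or energy use, that are correlated between nearby users. Two defenses are common. Anonymization replaces identities by pseudonyms that change every $m$ samples, and obfuscation adds noise. A designer needs to know how often pseudonyms must change to compensate for the dependency.

For $n$ independent Gaussian users, statistical matching succeeds once $m$ exceeds roughly $n^2$ [1]. Takbiri, Soltani, Goeckel, Houmansadr and Pishro-Nik [2] lower this to $n^{4/(s(s+1))}$ for correlated groups of size $s$, and [3] treats discrete traces and obfuscation. These attacks first estimate the association graph from many samples. Covariance alignment [4] also works from a sample covariance. Taking $m=1$ appears to remove the threat, since the adversary then sees only a histogram.

We prove that the threat remains. Our main result, Theorem 1, says that the limiting histogram of a Matérn field determines the joint law of the field and a certain signature of the location. For a generic population density the signature identifies the location, so the whole field is determined. No lower bound on smoothness is needed in any dimension. Theorem 2 deduces that all users lose their privacy. Theorems 3 and 4 address non-generic densities.

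The closest work of which we know is of two kinds.

- **Regression from shuffled responses.** It is known to be possible under linearity [5] or monotonicity [6]. Our deconvolution step follows [6].
- **Recovery from occupation measures.** A one-dimensional Brownian path remains random given its occupation measure [7]. Pemantle, Peres, Pitman and Yor [8] recover Brownian paths in dimension at least four, and obstruct recovery in dimension three by path surgery. Theorem 4 uses a surgery of that kind. In Theorem 1, by contrast, a field of $d$ variables is recovered from a measure on the line.

Our starting point is that the roughness of a local time is itself informative, as in the quadratic variation formula of Bouleau and Yor [9]. We iterate formulas of this type. We also use the ideas of local nondeterminism [10], generic observability [11], and Cartan's method of identifying an object by its differential invariants [12].

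Section II sets up the model, and Section III contains the proofs. Section IV compares the results with earlier ones and states their limits. Section V concludes.

## II. Framework

User $u\in\{1,\dots,n\}$ has data point $X_u(k)$ at time $k$. During one pseudonym period the adversary observes
$$Y_{\Pi(u)}(k)=X_u(k)+N_u(k),\qquad k=1,\dots,m,$$
where $\Pi$ is a uniform random permutation. The noises $N_u(k)$ are i.i.d., with any law that does not depend on $n$.

### A. Models and Metrics

*Population Model:* Let $D\subset\mathbb R^d$ be bounded, open and connected, with smooth boundary. User $u$ is at a deterministic point $x_u\in D$. We assume $n^{-1}\sum_u\delta_{x_u}\to P$ weakly, where $dP=\rho\,1_D\,dx$ and $\rho\in C^\infty(\mathbb R^d)$ is positive.

*Data Points Model:* We take $X_u(k)=\mu_u+F_k(x_u)$. The means $\mu_u$ are i.i.d. with any fixed law. The $F_k$ are independent copies of a centered stationary Gaussian field $F$ with covariance $\int e^{i\xi\cdot(x-y)}S(\xi)\,d\xi$. The function $S$ is even, positive and continuous, and
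$$|\xi|^{\gamma}S(\xi)\to c_0\in(0,\infty)\quad\text{as }|\xi|\to\infty,\qquad \gamma=2\nu+d,\quad \nu>0.$$
This includes every Matérn field. Means, fields, noises and $\Pi$ are independent.

*Association Graph:* Given the means, the data are Gaussian with equal variances and are i.i.d. in time, as in [2]. For Matérn fields the association graph is complete, and correlations decrease with distance.

*Adversary Model:* The adversary knows the locations, the means and all the laws above, but not $\Pi$, the noises or the fields.

Continuous noise rules out the exact recovery required in [2]. We ask instead for vanishing error, for all users at once.

**Definition 1.** The users have *no privacy* at time $k$ if there are estimators with $\max_u|\widetilde X_u(k)-X_u(k)|\to0$ in probability as $n\to\infty$.

**Definition 2.** Let $f_0=\log\rho$ and $f_{j+1}=\nabla f_0\cdot\nabla f_j$. The *signature* of $x$ is $\mathbf f(x)=(f_0(x),f_1(x),\dots)$. The density is *separating* if $\mathbf f$ is injective on a Borel subset of $D$ of full measure.

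The *histogram* $\mathfrak h$ is the law of $(F_1(x),\dots,F_m(x))$ for $x\sim P$, with the fields held fixed. It *determines* a random object if that object is almost surely a measurable function of $\mathfrak h$. From now on,
$$m=\begin{cases}d,&1<\nu\le 2d/(d+1),\\ 1,&\text{otherwise.}\end{cases}\tag{1}$$
Longer periods only help the adversary.

## III. Impact of Spatial Dependency on Privacy Using Anonymization and Obfuscation

Write $F=F_1$, $g=\nabla F$ when it exists, $r=\lceil\nu\rceil-1$, and $H=\nu-r\in(0,1]$.

By Dudley's bound, the part of $F$ with frequencies $|\xi|\asymp2^j$ has expected $C^k$ norm $O(\sqrt j\,2^{j(k-\nu)})$ on compact sets. Hence $F$ is locally $C^\beta$ for every $\beta<\nu$. Since $S>0$, its derivatives of order at most $r$ at finitely many distinct points form a nondegenerate Gaussian vector.

A *feature of order $j$* is a real function $A(x,J)$ of a point and a jet $J=(J_\alpha)_{|\alpha|\le j}$. Substituting $J_\alpha=\partial^\alpha F(x)$ gives a function of $x$, written $A[F]$ or simply $A$. Its gradient $\nabla A$ is a feature of order $j+1$. We put $A_\alpha=\partial A/\partial J_\alpha$, and call
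$$p_A(\xi)=\sum_{|\alpha|=j}A_\alpha\xi^\alpha$$
the *symbol* of $A$. The $l$th component of $\nabla A$ has symbol $\xi_lp_A(\xi)$. A feature of order $-1$ is a function of $x$ alone.

Let $(G_1,\dots,G_m)$ be a copy of $(F_1,\dots,F_m)$ that is conditionally independent given $\mathfrak h$, and put $G=G_1$. A tuple $Z$ of features is *visible* if, almost surely, $Z[F]$ and $Z[G]$ have the same law under $P$. Thus $F$ is visible. Borel functions and almost-everywhere limits of visible tuples are visible.

We repeatedly use the following *moment principle*. Suppose that
$$\int\psi(Z)\,b^k\,dP\quad\text{agrees for $F$ and $G$, for all }\psi\in C_c^\infty(\Omega),\ k\ge0,\tag{2}$$
and that $b$ is bounded where $\psi(Z)\ne0$. Then the laws of $(Z,b)$ agree on $\Omega\times\mathbb R$, by polynomial approximation. Countably many $\psi$ suffice, so null events may depend on $\psi$.

The adversary first uses high frequencies to uncover derivatives of $F$, until a nondifferentiable feature is reached. That feature then exposes $\rho$ and the signature. Lemmas 1 and 2 carry out the first stage, which is empty when $\nu\le1$.

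**Lemma 1.** Let $W$ be a smooth feature of order $j$, where $0\le j<r$. Let $\mathcal U$ be the open set of $(x,J)$ where $\nabla W\neq0$ and, if $x\in\partial D$, $\nabla W$ is not normal to $\partial D$. For $A\in C_c^\infty(\mathcal U)$ of order $j+1$, put
$$I(\lambda)=\int Ae^{i\lambda W}dP,\qquad LA=A\,p_W(\nabla W)-p_A(\nabla W).$$
As $\Lambda\to\infty$ along powers of two, in probability,
$$\frac1\Lambda\int_\Lambda^{2\Lambda}\lambda^{\gamma-2j-2}|I(\lambda)|^2d\lambda\ \longrightarrow\ (2\pi)^dc_0\int (LA)^2\rho\,|\nabla W|^{-\gamma}dP.\tag{3}$$

*Proof.* Fix a small $\eta>0$ and put $\kappa=\Lambda^{1-\eta}$. Split $F=F^-+F^+$ into independent parts with frequencies below and above $\kappa$. Let $J^\pm$ be their $(j+1)$-jets, and let $W^-=W[F^-]$. By the dyadic bound and Borel–Cantelli, almost surely $F^-\to F$ locally in $C^r$, and $\|F^-\|_{C^{r+k}(\bar D)}=O(\kappa^k)$.

Write $\mathbb E'$ for expectation given $F^-$. Estimates are uniform in $\lambda\in[\Lambda,2\Lambda]$, and constants may depend on the sample path. With $\Phi=\rho Ae^{i\lambda W}$, define $I_1$ and $I_2$ by
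$$I=\mathbb E'I+I_1+I_2,\qquad I_1=\sum_\alpha\int_D\Phi_\alpha(x,J^-)\,\partial^\alpha F^+dx.$$

*The mean.* There is $\varepsilon>0$ such that, for smooth $B$ supported in $\operatorname{supp}A$ and every $N$,
$$\int_DB(x,J^-+\zeta)\,e^{i\lambda W(x,J^-+\zeta)-i\xi\cdot x}dx=O(\Lambda^{-N}),\tag{4}$$
uniformly over constant jets $|\zeta|\le\varepsilon$ and $|\xi|\le2\varepsilon\Lambda$. Indeed, on the support the phase has gradient $\lambda(\nabla W+O(\varepsilon))$. This gradient, and its tangential part on $\partial D$, have length at least $c\Lambda$. Each further derivative of it or of the amplitude costs $O(\kappa)$. Each integration by parts therefore gains $\kappa/\Lambda$. The boundary terms are integrated by parts on the closed manifold $\partial D$.

By stationarity, $\mathbb E'I$ is the average of $\int_D\Phi(x,J^-+\zeta)dx$ over $\zeta$ distributed as $J^+(0)$. Since $\mathbb P(|\zeta|>\varepsilon)=O(\Lambda^{-N})$, we get $\mathbb E'I=O(\Lambda^{-N})$.

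*The remainder.* For deterministic $b_\alpha$, Plancherel's identity gives
$$\mathbb E\Big|\sum_\alpha\int_Db_\alpha\,\partial^\alpha F^+dx\Big|^2\le C\sum_\alpha\kappa^{2|\alpha|-\gamma}\|b_\alpha\|_{L^2(D)}^2.\tag{5}$$
Put $w_\alpha=\Lambda$ for $|\alpha|\le j$ and $w_\alpha=1$ for $|\alpha|=j+1$. Then
$$|\Phi_\alpha|\le Cw_\alpha,\quad|\Phi_{\alpha\beta}|\le Cw_\alpha w_\beta,\quad w_\alpha\kappa^{|\alpha|}\le\Lambda\kappa^j,\quad\mathbb E|\partial^\beta F^+|^2\le C\kappa^{2|\beta|-2\nu}.$$
The Gaussian Poincaré inequality bounds $\mathbb E'|I_2|^2$ by the expected right side of (5) with $b_\alpha=\Phi_\alpha(x,J^-+J^+)-\Phi_\alpha(x,J^-)$. Hence, for small $\eta$,
$$\Lambda^{\gamma-2j-2}\,\mathbb E'|I_2|^2\le C\Lambda^{\gamma-2j+2}\kappa^{4j-\gamma-2\nu}=C\Lambda^{2(j+1-\nu)+O(\eta)}\to0.$$

*The variance of $I_1$.* Let $q_\alpha(\xi)=(-i\xi)^\alpha|\xi|^{-\gamma/2}$ for $|\xi|\ge\varepsilon$, extended continuously to $\mathbb R^d$. It vanishes at infinity. By (4), frequencies below $2\varepsilon\Lambda$ are negligible, so
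$$\mathbb E'|I_1|^2=(1+o(1))(2\pi)^dc_0\lambda^{-\gamma}\Big\|\sum_\alpha\lambda^{|\alpha|}q_\alpha(-i\nabla/\lambda)(1_D\Phi_\alpha)\Big\|_2^2+O(\Lambda^{-N}).$$
If $q$ is continuous and vanishes at infinity, and $b_\lambda\to b$ in $L^2(\mathbb R^d)$, then
$$e^{-i\lambda W^-}q(-i\nabla/\lambda)\big(b_\lambda e^{i\lambda W^-}\big)\to q(\nabla W)\,b\quad\text{in }L^2.$$
By approximation, it suffices to check this for $b_\lambda=b\in C_c$ and $q(\xi)=\int\tilde q(h)e^{-i\xi\cdot h}dh$ with $\tilde q\in C_c$. The left side is then $\int\tilde q(h)b(x-h/\lambda)e^{i\lambda[W^-(x-h/\lambda)-W^-(x)]}dh$, and the claim follows because $W^-\to W$ locally in $C^1$.

Now $\lambda^{|\alpha|-j-1}e^{-i\lambda W^-}\Phi_\alpha$ tends to $\rho A_\alpha$ if $|\alpha|=j+1$, to $i\rho AW_\alpha$ if $|\alpha|=j$, and to zero otherwise. Summing against $q_\alpha(\nabla W)$ gives $-(-i)^{j+1}\rho|\nabla W|^{-\gamma/2}LA$. So $\lambda^{\gamma-2j-2}\mathbb E'|I_1|^2$ tends to the right side of (3).

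*Concentration.* Given $F^-$, the function $\lambda^{\gamma/2-j-1}I_1(\lambda)$ is a centered Gaussian element of $L^2([\Lambda,2\Lambda],d\lambda/\Lambda)$. Its covariance has bounded trace.

On $\{x\in D:(x,J^-)\in\operatorname{supp}A\}$, the gradients $\nabla W^-$ are equicontinuous and bounded away from zero. The image under $W^-$ of Lebesgue measure on this set therefore has bounded density. By Plancherel, $\int\varphi(\lambda)e^{i\lambda W^-}d\lambda/\Lambda$ has squared $L^2$ norm $O(1/\Lambda)$ on this set, for every unit vector $\varphi$. By (5), the covariance has operator norm $O(\Lambda^{-1}(\Lambda/\kappa)^{\gamma-2j})$, which tends to zero for small $\eta$.

The variance of the squared norm of a Gaussian vector is at most twice the product of the trace and the operator norm. This proves (3). ∎

When $j=0$, the feature $A$ may also depend on the values of $F_2,\dots,F_m$. Split these fields in the same way and treat their values as further coordinates of order zero. By (5) they add $O(\kappa^{-\gamma})=o(\Lambda^{2-\gamma})$ to $\mathbb E'|I_1|^2$, and the other estimates are unchanged.

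We now apply Lemma 1 repeatedly. Put
$$\omega=\rho^{-2/\gamma},\qquad W_0=F,\qquad W_{j+1}=\omega\,g\cdot\nabla W_j.$$
The feature $W_j$ has order $j$. Its symbol is $1$ for $j=0$ and $2(\omega g\cdot\xi)^j$ for $j\ge1$.

**Lemma 2.** The tuple $(W_0,\dots,W_r)$ is visible.

*Proof.* We may assume $\nu>1$. Suppose first that $\nu>2d/(d+1)$.

*Critical values are negligible.* Choose $\frac{d-1}{d+1}<\beta<\min(\nu-1,1)$ and fix $y\in\mathbb R$. Suppose $F(x)=y$ and $g(x)=0$ for some $x\in\bar D$. Given a bound on the $C^{1+\beta}$ norm, some point of a fixed $\delta$-net then has $|F-y|\le C\delta^{1+\beta}$ and $|g|\le C\delta^\beta$. This has probability $O(\delta^{1-d+(d+1)\beta})\to0$. The same argument applies to $F|_{\partial D}$, with $d-1$ in place of $d$.

By Fubini, the critical values of $F$, $G$ and their boundary restrictions almost surely form a compact null set. Its preimages are null, because both gradients are nonzero almost everywhere. It therefore suffices to compare laws over rational intervals $V$ whose closures avoid this set.

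*Induction.* Suppose $Z=(W_0,\dots,W_j)$ is visible and $j<r$. Take $W=F$ if $j=0$. Otherwise take $W=F+tW_j$, with $t\ne0$ rational.

Work on the event that the jets of both fields lie in $\mathcal U$ wherever their values lie in $\bar V$. For $V$ as above, this holds for all small $t$. These jets form a compact subset of $\mathcal U$. Using an exhausting sequence of cutoffs, we may thus apply Lemma 1 on this event to
$$A=\psi(Z)\,a^k,\qquad a=\rho\,p_W(\nabla W)^2|\nabla W|^{-\gamma},\qquad\psi\in C_c^\infty(V\times\mathbb R^j).$$
The derivatives of order $j+1$ enter $A$ only through $\nabla W$, in which $a$ is homogeneous of degree $2j-\gamma$. Euler's identity gives
$$LA=\big(1+k(\gamma-2j)\big)\,p_W(\nabla W)\,A.$$

Assume that the integrals in (2), with $b=a$, agree for the exponents $0$ and $k$. Let $B=\psi'(Z)$, where the test function $\psi'$ equals $1$ on $\operatorname{supp}\psi$. For the weights $A\pm B$, the functions $I(\lambda)$ then agree for $F$ and $G$. Subtracting the two limits (3) shows that $\int\psi(Z)a^{k+1}dP$ agrees. By induction and the moment principle, the laws of $(Z,a)$ agree over $V$.

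If $j=0$, then $a=W_1^{-\gamma/2}$. If $j\ge1$, then
$$a=4t^2(W_1+tW_{j+1})^{2j}\big(W_1+2tW_{j+1}+t^2\omega|\nabla W_j|^2\big)^{-\gamma/2},$$
and so, as $t\to0$,
$$\frac1t\log\frac{a}{4t^2W_1^{2j-\gamma/2}}\to(2j-\gamma)\frac{W_{j+1}}{W_1}.$$
In both cases $(Z,W_{j+1})$ is visible.

*The range $1<\nu\le2d/(d+1)$.* Here $r=1$ and $m=d$. The visible map $Z=(F_1,\dots,F_d)$ is $C^1$, and its Jacobian is nonzero almost everywhere. By Sard's theorem, its critical values together with $Z(\partial D)$ form a compact null set. Every zero of $g$ is a critical point of $Z$. Run the step $j=0$ with this $Z$, over rational boxes whose closures avoid the null sets of both copies. ∎

The feature $W=W_r$ is not differentiable, so the second stage needs a different limit theorem. Let $\mathcal O$ be the whole space of points and $r$-jets if $r=0$, and the set $\{g\ne0\}$ otherwise. On $\mathcal O$ we have $p_W\not\equiv0$.

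For a small length $\ell$, define
$$\begin{aligned}\Lambda&=\ell^{-H},&\sigma^2(h)&=c_0\int_{\mathbb R^d}|e^{i\xi\cdot h}-1|^2p_W(\xi)^2|\xi|^{-\gamma}d\xi&&\text{if }H<1,\\ \Lambda&=\frac1{\ell\sqrt{\log(1/\ell)}},&\sigma^2(h)&=c_0\int_{|\xi|=1}(\xi\cdot h)^2p_W(\xi)^2d\xi&&\text{if }H=1.\end{aligned}$$
Thus $\sigma^2$ is homogeneous of degree $2H$ and positive for $h\neq0$. Fix a smooth probability density $\chi$ supported in $(1,2)$, and put
$$K(z)=\int\chi(\lambda)e^{i\lambda z}d\lambda,\qquad K_0(s)=\int\chi(\lambda)e^{-\lambda^2s/2}d\lambda.$$

**Lemma 3.** Let $A,B\in C_c^\infty(\mathcal O)$, and let $v$ be a smooth feature of order $r-1$. As $\ell\to0$, in $L^2$,
$$\ell^{-d}\iint A(x)B(y)\,K\big(\Lambda[W(y)-W(x)]\big)\,e^{i[v(y)-v(x)]/\ell}\,dP(x)\,dP(y)\to\int AB\,b_v\,dP,\tag{6}$$
where
$$b_v=\rho\int_{\mathbb R^d}e^{i\nabla v\cdot h}K_0(\sigma^2(h))\,dh.$$

*Proof.* Write $y=x+\ell h$ and split the integral at $|h|=M$.

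*Near the diagonal.* Put $\Delta_\alpha(x,h)=\Lambda[\partial^\alpha F(x+\ell h)-\partial^\alpha F(x)]$. This tends to zero if $|\alpha|<r$, since $\Lambda\ell\to0$. For a fixed homogeneous polynomial $p=\sum p_\alpha\xi^\alpha$ of degree $r$,
$$\operatorname{Var}\sum_\alpha p_\alpha\Delta_\alpha=\Lambda^2\int|e^{i\ell\xi\cdot h}-1|^2p(\xi)^2S(\xi)\,d\xi.$$
This tends to $\sigma^2(h)$, with $p$ in place of $p_W$. For $H<1$, rescale $\xi$ and use dominated convergence. For $H=1$, sum over the dyadic shells in $1<|\xi|<1/\ell$.

The covariance between increments at distinct points $x,x'$ contains the extra factor $e^{i\xi\cdot(x-x')}$. It tends to zero by the Riemann–Lebesgue lemma, applied after rescaling (shell by shell if $H=1$). The covariance of an increment with any fixed jet also tends to zero, because the spectral representative of the increment is bounded in $L^2(S)$ and tends to zero pointwise. So $\Delta(x,h)$, $\Delta(x',h')$ and the pair of jets at $x,x'$ are asymptotically independent.

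By Taylor's formula,
$$\Lambda[W(y)-W(x)]=\sum_{|\alpha|=r}W_\alpha\Delta_\alpha+o_{\mathbb P}(1),\qquad [v(y)-v(x)]/\ell\to\nabla v\cdot h.$$
Let $T_\ell(x,h)$ be the integrand with respect to $dx\,dh$, minus $\rho^2AB\,e^{i\nabla v\cdot h}K_0(\sigma^2(h))$ evaluated at $x$. It is bounded, and we have shown that $\mathbb E\,T_\ell(x,h)\overline{T_\ell(x',h')}\to0$ for $x\ne x'$. By dominated convergence, the part $|h|\le M$ converges in $L^2$ to the corresponding part of the claimed limit. The rest of that limit vanishes uniformly as $M\to\infty$.

*Away from the diagonal.* The second moment of the remaining part is
$$\ell^{-2d}\int_{|x_1-x_2|,\,|x_3-x_4|>M\ell}Q(x_1,x_2,x_3,x_4)\,dP^{\otimes4},\tag{7}$$
where $Q$ is the expectation of the integrand at $(x_1,x_2)$ times its conjugate at $(x_3,x_4)$. The function $Q$ is bounded. We estimate it by moving one jet while holding the other three fixed.

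Put $\|\varphi\|_S^2=\int|\hat\varphi|^2/S$. Suppose real test functions $\varphi_\alpha$, $|\alpha|=r$, satisfy the following:

- $\|\varphi_\alpha\|_S\le C$.
- Their $r$-jets vanish at three of the points.
- At the fourth point, the jet of $\varphi_\alpha$ is $\varsigma$ times the $\alpha$th unit vector, where $0<\varsigma\le C$. When $H=1$ we allow errors $O(\varsigma\ell^{1/2})$ in the coordinates of order below $r$.

Then, for every $N$,
$$|Q|\le C_N(\Lambda\varsigma)^{-N}.\tag{8}$$

To see this, let $T$ be any linear combination of the four jets. Cauchy–Schwarz gives $|T\varphi|^2\le C\|\varphi\|_S^2\operatorname{Var}(TF)$. For a small constant $c$, the jets of $F$ can therefore be written as $J'$ plus the jets of $c\sum\zeta_\alpha\varphi_\alpha$, with $\zeta$ standard normal and independent of $J'$.

Condition on $J'$ and insert the integral defining $K$. In the variable $z=c\varsigma\zeta$, the amplitude is $A$ or $B$, and the phase is $\pm\Lambda(\lambda W+v/(\Lambda\ell))$. On the support, the bracket has bounded derivatives and its gradient is bounded below. This is because $p_W\not\equiv0$, $v$ does not involve derivatives of order $r$, and $\ell^{1/2}/(\Lambda\ell)\to0$ when $H=1$. The derivatives of the density of $z$ up to order $N$ have $L^1$ norm $O(\varsigma^{-N})$. Integrating by parts $N$ times proves (8).

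We use two choices of $\varphi_\alpha$. Let $\theta$ be a smooth cutoff supported in the open unit ball and equal to $1$ for $|z|\le2/3$.

(a) Suppose a point $x_l$ is at distance at least $\delta$ from the others. Take
$$\varphi_\alpha(x_l+z)=\delta^H\,\frac{z^\alpha}{\alpha!}\,\theta(z/\delta).$$
Its norm is bounded by scaling, so (8) holds with $\varsigma=\delta^H$.

The same argument applies to just two points at distance at least $\delta$. Weight the conditional law of $W(x_1)$ by a smooth majorant of $|A|$. Its Fourier transform at $t$ is $O((1+|t|\delta^H)^{-2})$, so its density is $O(\delta^{-H})$. Hence
$$|Q|\le C\,\mathbb E\big|A(x_1)K(\Lambda[W(x_2)-W(x_1)])\big|\le\frac{C}{\Lambda\delta^H}\qquad\text{if }|x_1-x_2|\ge\delta.\tag{9}$$

(b) Suppose $t=|x_1-x_2|\le\ell^{1/2}$, and $x_3,x_4$ are at distance at least $\ell^{1/4}$ from $x_1$. We claim that
$$|Q|\le C_N(t/\ell)^{-N}.\tag{10}$$
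For $H<1$ this follows from (a).

For $H=1$, let $e=(x_2-x_1)/t$. Choose homogeneous polynomials $q_\alpha$ of degree $r+1=\nu$, with bounded coefficients, such that $e\cdot\nabla q_\alpha=z^\alpha/\alpha!$. Take
$$\varphi_\alpha(x_1+z)=\frac1{\sqrt{\log(1/\ell)}}\sum_\delta q_\alpha(z)\,\theta(z/\delta),$$
summed over dyadic $\delta\in[2\ell^{1/2},\ell^{1/4}]$. By scaling, the terms with $\delta'\le\delta$ have $S$-inner product $O((\delta'/\delta)^{\nu+d})$, so $\|\varphi_\alpha\|_S\le C$. The $r$-jets vanish at $x_1,x_3,x_4$. At $x_2$ they have the required form, with $\varsigma\asymp t\sqrt{\log(1/\ell)}$ and errors $O(\varsigma t)$. Now (8) gives (10).

*Summation.* Put $\varepsilon=H/(10d)$. By (a), configurations in which some point is farther than $\ell^{1-\varepsilon}$ from all the others contribute $o(1)$ to (7).

A graph on four vertices with no isolated vertex contains a perfect matching or a spanning star. Every other configuration therefore splits into two pairs of diameter at most $2\ell^{1-\varepsilon}$. These configurations have volume $O(\ell^{2d-H/5})$. There are three cases.

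- The pairs are within $\ell^{1/4}$ of each other. The volume gains a factor $\ell^{d/4}$, so the contribution is $o(1)$.
- The pairs are farther apart, and $x_1,x_2$ lie in different pairs. By (9), $|Q|=O(\ell^{H/2})$, so the contribution is $o(1)$.
- The pairs are farther apart, and they are $\{x_1,x_2\}$ and $\{x_3,x_4\}$. Apply (10) to the wider pair with $N=2d+1$. The contribution is $O(1/M)$.

Let $\ell\to0$ and then $M\to\infty$. ∎

The limit in (6) carries an extra factor $\rho$. The next lemma isolates this factor and then differentiates it. Call a visible tuple *admissible* if it contains $W_0,\dots,W_r$ and consists of features of order at most $r$ that are smooth on $\mathcal O$.

**Lemma 4.** If $Z$ is admissible, so is $(Z,\rho)$. If $v,v'$ are components of $Z$ that are smooth features of order at most $r-1$, then $(Z,\nabla v\cdot\nabla v')$ is admissible.

*Proof.* Let $v$ be any linear combination of such components. For $r\ge1$, put $e=g/|g|$ and $\tau=(\omega W_1)^{r/2}$, so that $p_W=2\tau(e\cdot\xi)^r$. For $r=0$, put $\tau=1$ and let $e$ be any fixed unit vector. Then $\sigma=\tau\sigma_e$, where $\sigma_{Re}(Rh)=\sigma_e(h)$ for orthogonal $R$. Rescaling $h$ gives
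$$b_v=\rho\,\tau^{-d/H}\int e^{i\tau^{-1/H}\nabla v\cdot h}K_0(\sigma_e^2(h))\,dh.\tag{11}$$
The function $K_0(\sigma_e^2)$ is even and decays rapidly. So $b_v$ is real and smooth on $\mathcal O$.

Apply Lemma 3 with $A=\psi(Z)b_v^k$ and $B=\psi'(Z)$, where $\psi'=1$ on $\operatorname{supp}\psi$. If $r\ge1$, take both test functions supported in $\{W_1>0\}$, which has full $P$-measure. To obtain compact support, multiply by a cutoff to a large ball in $(x,J)$. This changes nothing outside an event of arbitrarily small probability.

If the integrals in (2), with $b=b_v$, agree for the exponents $0$ and $k$, then the left side of (6) agrees for $F$ and $G$. So does its limit, which is the integral with exponent $k+1$. By the moment principle, $(Z,b_v)$ is admissible.

For $v=0$, (11) is a positive constant times $\rho$ if $r=0$. If $r\ge1$, it is a positive constant times
$$\rho^{\,1+rd/(\gamma H)}\,W_1^{-rd/(2H)}.$$
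Hence $\rho$ can be appended to $Z$.

Next, as $t\to0$,
$$\frac{2(b_0-b_{tv})}{t^2\rho\,\tau^{-(d+2)/H}}\to\int(\nabla v\cdot h)^2K_0(\sigma_e^2(h))\,dh=c_1|\nabla v|^2+c_2(e\cdot\nabla v)^2.\tag{12}$$
The equality follows from invariance under orthogonal maps fixing $e$. Here $c_1>0$ and $c_1+c_2>0$, and we take $c_2=0$ if $r=0$ or $d=1$. So this quadratic form can be appended for any finite list of $v$.

If $r\ge1$, polarizing (12) against $F$ gives $(c_1+c_2)\nabla v\cdot g$. Since $|g|^2=W_1/\omega$, this gives $e\cdot\nabla v$. In every case we obtain $|\nabla v|^2$, and polarization gives $\nabla v\cdot\nabla v'$. ∎

Before stating the theorems, we check that separating densities are the rule.

**Lemma 5.** Let $\rho_0$ be any positive smooth function. For Lebesgue-almost every polynomial $q$ of degree at most $2d+1$, the density proportional to $\rho_0e^q$ is separating.

*Proof.* Fix $x$. For almost every $q$ we have $\nabla f_0(x)\ne0$. For such $q$ and $x'\neq x$, consider the map
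$$(q,x')\mapsto\big(f_j(x)-f_j(x')\big)_{0\le j\le d}\in\mathbb R^{d+1}.$$
The normalizing constant of the density cancels.

Take an affine function that vanishes at $x'$ but not at $x$. Multiples of its $(d+1)$st power by polynomials of degree at most $d$ change the $d$-jet at $x$ arbitrarily, and leave the one at $x'$ fixed. For $j\ge1$, the function $f_j$ involves derivatives of $f_0$ up to order $j$, with the nonzero symbol $2(\nabla f_0\cdot\xi)^j$. The map is therefore a submersion.

Its zero set has dimension one less than the space of polynomials, so it projects to a null set of $q$. By Fubini, for almost every $q$, almost every $x$ shares its signature with no other point. ∎

For an explicit example, take $\rho\propto\exp(-\sum_l a_lx_l^2)$ with distinct $a_l>0$, on a region of the positive orthant. Then $f_1,\dots,f_d$ give the squared coordinates through a Vandermonde system.

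Lemmas 2 and 4 now give the main result.

**Theorem 1.** Let $d\ge1$ and $\nu>0$ be arbitrary, and let $m$ be as in (1). For every $\rho$ and each $k\le m$, the histogram determines the law of $(\mathbf f(x),F_k(x))$ under $P$. If $\rho$ is separating, the histogram determines $F_1,\dots,F_m$ on $\bar D$.

*Proof.* By symmetry, take $k=1$. By Lemmas 2 and 4, $(W_0,\dots,W_r,f_0)$ is admissible. Each $f_j$ depends on $x$ alone, so it has order at most $r-1$ whatever the value of $\nu$. Lemma 4 therefore appends $f_1,f_2,\dots$ in turn. Thus $(\mathbf f,F)$ and $(\mathbf f,G)$ almost surely have the same law under $P$.

A random element of a Polish space that equals its conditionally independent copy is a measurable function of the conditioning variable. This proves the first claim.

If $\rho$ is separating, then $x$ is a Borel function of $\mathbf f(x)$ almost everywhere, by the Lusin–Souslin theorem. So $(x,F)$ and $(x,G)$ have the same law under $P$. By continuity, $F=G$ on $\bar D$. ∎

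**Theorem 2.** If $\rho$ is separating and $m$ is as in (1), the users have no privacy at any time, whatever the law of the noise.

*Proof.* Let $\hat{\mathfrak h}_n$ be the empirical law of the reported vectors. It does not depend on $\Pi$. Let $\mathfrak n$ be the law of $(\mu_u+N_u(k))_{k\le m}$. Given the fields, the integral of a bounded continuous function against $\hat{\mathfrak h}_n$ has variance $O(1/n)$, and its mean tends to the integral against $\mathfrak h*\mathfrak n$. Hence $\hat{\mathfrak h}_n\to\mathfrak h*\mathfrak n$ weakly, in probability.

Convolution with $\mathfrak n$ is injective on compactly supported laws. Indeed, their characteristic functions are analytic, and that of $\mathfrak n$ is nonzero near the origin. By Theorem 1 and Lusin–Souslin, $F_k=\Psi(\mathfrak h*\mathfrak n)$ almost surely, for a Borel map $\Psi$ into $C(\bar D)$.

Approximate $\Psi$ in $L^1$, under the law of $\mathfrak h*\mathfrak n$, by bounded continuous maps $\Psi_j$. For each $j$ we have $\Psi_j(\hat{\mathfrak h}_n)\to\Psi_j(\mathfrak h*\mathfrak n)$ in probability. If $j(n)\to\infty$ slowly enough, the estimators
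$$\widetilde X_u(k)=\mu_u+\Psi_{j(n)}(\hat{\mathfrak h}_n)(x_u)$$
satisfy Definition 1. ∎

Two complements concern densities that need not separate, such as the uniform density. The first shows that a smoother field supplies its own signature. Put $t_0=t_1=1$, and $t_{j+1}=t_j(t_j+3)/2$ for $j\ge1$.

**Theorem 3.** Suppose $\nu>4$ and $d\le t_0+\dots+t_{r-1}$. For every $\rho$, the histogram of one sample determines $F$ up to an isometry preserving $D$ and $\rho|_D$.

Thus $\nu>4$ covers $d\le9$, and $\nu>6$ covers $d\le259$. In general, smoothness $O(\log\log d)$ suffices.

*Proof.* We use Bulinskaya's lemma [13, Prop. 6.11] in the following form. A $C^1$ Gaussian field on a $k$-dimensional manifold almost surely has no zero if its covariance has rank greater than $k$ at every point.

*Coordinates.* Define features by levels. Level $0$ is $\{F\}$ and level $1$ is $\{|g|^2\}$. For $j\ge1$, level $j+1$ consists of $\nabla v\cdot\nabla v'$ and $\nabla v\cdot g$, for $v,v'$ in level $j$. Level $j$ has $t_j$ members, each of order $j$. Let $U$ consist of the first $d$ features, and let $\Gamma$ be the Gram matrix of their gradients. By Lemma 4, $(U,\rho,\Gamma)$ is visible.

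At a fixed point, these gradients are almost surely linearly independent. To prove this, write $l_v=\nabla v\cdot\xi$. Assume inductively that the forms $l_v$ of levels below $j$ are independent, and that the symbols of level $j$ are linearly independent polynomials in these forms.

Given the $j$-jet, any combination of gradients from levels at most $j$ that involves level $j$ is a nondegenerate Gaussian vector in $\mathbb R^d$. For components of $U$, the normalized coefficients range over at most $d-1$ dimensions. So no such combination vanishes. If another level is needed and $j\ge1$, its symbols are $p_vl_{v'}+p_{v'}l_v$ and $p_vl_F$. These are independent because the $l_v$ of level $j$ are new variables. Level $1$ has the single nonzero symbol $2l_F$. This completes the induction.

*Local isometries.* The critical values of $U[G]$, together with $U[G](\partial D)$, form a compact null set. So every nonempty open subset of $D$ contains a ball that $U[F]$ maps into a set over which $U[G]$ has finitely many $C^1$ inverse branches.

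The supports of the two laws of $(U,\rho,\Gamma)$ coincide. At each point of the ball, some branch therefore matches $\rho$ and $\Gamma$. The matching sets are closed, so one has interior. There, $\phi=U[G]^{-1}\circ U[F]$ has orthogonal derivative, and is locally an isometry. Hence on a dense open subset of $D$ we locally have $F=G\circ T$ and $\rho=\rho\circ T$, for an isometry $T$ with values in $D$.

*Gluing.* For $R\in O(d)$, let $E_F(x,R)$ be the cubic Taylor polynomial of $z\mapsto F(x+Rz)$. This map is $C^1$ because $\nu>4$. It is almost surely an injective immersion, by three applications of Bulinskaya's lemma.

- For $x\ne x'$, the difference $E_F(x,R)-E_F(x',\mathrm{Id})$ has covariance rank $\binom{d+3}3>2d+\binom d2$.
- For $R\ne\mathrm{Id}$, take complex eigencoordinates in which $z_1$ is not fixed by $R$. For each monomial $M$ of degree at most two in $z_2,\dots,z_d$, one of $M,z_1M$ is not fixed. Also one of $z_1^2,z_1^3$ is not fixed. So $E_F(x,R)-E_F(x,\mathrm{Id})$ has covariance rank greater than $\binom{d+1}2=\dim(\mathbb R^d\times O(d))$.
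- A kernel vector of the differential gives a nonzero pair $(w,\Omega)$, with $\Omega$ antisymmetric, for which $(w+\Omega z)\cdot\nabla F(x+z)$ has zero $3$-jet. If $w=0$, the rotations $e^{t\Omega}$ contradict the previous item. If $|w|=1$, the $2$-jet has full covariance rank $\binom{d+2}2>2d-1+\binom d2$.

By density and compactness, $E_F(\bar D\times O(d))\subset E_G(\bar D\times O(d))$. Thus $(\phi(x),R(x))=E_G^{-1}E_F(x,\mathrm{Id})$ is defined and $C^1$ on $D$. On a dense set, $R$ has zero derivative, $\phi$ has derivative $R$, and $\rho\circ\phi=\rho$. By continuity these hold everywhere.

Since $D$ is connected, $\phi$ is a single isometry. It maps the compact set $\bar D$ into itself, hence onto itself, and $F=G\circ\phi$. Conclude as in Theorem 1. ∎

For rough fields the condition on $\rho$ cannot be dropped. In the simplest case it is exactly the right condition.

**Theorem 4.** Let $d=1$, let $F$ have covariance $e^{-|x-y|}$, and let $\rho$ be real-analytic. The histogram determines $F$ if and only if $\rho$ is separating. Otherwise it does not determine $F$ even up to reflection of $D$.

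*Proof.* Sufficiency is Theorem 1 with $\nu=1/2$.

Suppose $\rho$ is not separating. Then there are an isometry $T$ and disjoint closed intervals $V,T(V)\subset D$ with $\rho\circ T=\rho$ on $V$. This is clear for constant $\rho$. Otherwise $f_0$ has finitely many monotone branches, with analytic inverses $s_j$. Unless $(s_j')^2\equiv(s_l')^2$ on some interval for some $j\ne l$, the pair $(f_0,f_1)$ is injective off a countable set. So $s_l=\pm s_j+\text{const}$ on an interval, which gives $T$.

Condition on $F$ outside the interiors of $V$ and $T(V)$. By the Markov property and Girsanov's theorem, the law of $(F,F\circ T)$ on $V$ is equivalent to that of two independent Brownian bridges.

Exchange the two paths between their first and last meeting. This fixes their sum and reflects their difference between its first and last zero, so it preserves the law of the bridges. The resulting involution preserves null events and the histogram, and it changes $F$ with positive probability. It keeps the values at the ends of $D$, which are almost surely distinct, so the new path is not the reflection of $F$. No function of the histogram can therefore recover $F$ up to reflection almost surely. ∎

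## IV. Discussion

The table lists the number of samples per pseudonym that suffices for an attack. The first three rows omit a factor $n^\alpha$, with $\alpha>0$ arbitrary, and concern exact recovery without noise. The last row uses Definition 1 and allows noise.

| Model | Sufficient $m$ |
|---|---|
| Independent users [1] | $n^2$ |
| Groups of size $s$, graph known [2] | $n^{2/s}$ |
| Groups of size $s$, correlations known [2] | $n^{4/(s(s+1))}$ |
| Matérn field, generic density (Theorem 2) | $1$, or $d$ if $1<\nu\le2d/(d+1)$ |

On a line, one sample suffices for every $\nu$. In the plane it suffices for every $\nu\notin(1,4/3]$, including the usual choices $1/2$, $1$, $3/2$ and $5/2$.

Gaussian noise of large fixed variance makes all correlations between noisy readings as small as desired, yet Theorem 2 still applies. The attack uses the reports only through a consistent estimate of the histogram, so it also applies to any differentially private release that provides one. This is compatible with differential privacy, which limits the effect of changing a single record.

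The results have three limits. First, they are asymptotic, with the region and the noise law fixed. We prove no rate, and the required $n$ may be very large. Second, the adversary learns the data points, not necessarily the permutation. Third, we do not know whether one sample suffices when $1<\nu\le2d/(d+1)$, or whether a uniform density protects rough fields when $d\ge2$.

## V. Conclusion

Changing pseudonyms more often cannot, in general, compensate for spatial dependency. For Matérn fields of every smoothness, shuffling the whole population hides no more, in the limit, than shuffling locations with equal signatures. For a generic density almost every location has its own signature, and anonymization with independent noise of fixed law leaves the users with no privacy.
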